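\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title[Limits of formulations with M-matrices and indicators]{Limits of conic quadratic formulations and decompositions for quadratic optimization with M-matrices and indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Atamt\"urk and G\'omez showed that minimizing a quadratic function of nonnegative variables with indicators takes polynomial time when the matrix is a positive definite M-matrix and the linear term is nonpositive. They also built conic quadratic relaxations by decomposing the function into small convex terms. We prove two limits on improving these relaxations. First, every polynomial-size conic quadratic relaxation whose constraints do not depend on the objective loses a factor $\Omega(\log n)$ in the quadratic term on some instance of this tractable class. An explicit relaxation of size $O(n^3)$ loses only $O(\log n)$, so the bound is tight. Second, when the continuous variables have upper bounds, decompositions into convex terms approximate the convex envelope within no finite factor unless some term is convexified with respect to all $n$ indicators. This holds for tridiagonal M-matrices and every $n\ge3$, even if the decomposition is optimized for the matrix and the point.
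\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\dots,n\}$ and let $Q$ be an M-matrix, that is, a positive semidefinite matrix with nonpositive off-diagonal entries. We study convex relaxations of the problem
\[
\text{(P)}\qquad \opt(Q,a,b)=\min\big\{a'x+b'y+y'Qy:\ y\circ(\one-x)=0,\ x\in\{0,1\}^N,\ y\ge0\big\}
\]
and of its counterpart with upper bounds, given by the set
\[
S=\big\{(x,y,t)\in\{0,1\}^N\times\R^N\times\R:\ y'Qy\le t,\ 0\le y\le x\big\}.
\]
By an \emph{instance} of (P) we mean a positive definite M-matrix $Q$ with vectors $a\ge0$ and $b\le0$. Atamt\"urk and G\'omez \cite{AG} solve every instance in polynomial time by submodular minimization. To obtain formulations, they write $y'Qy$ as a combination of the terms $y_i^2$ and $(y_i-y_j)^2$ and convexify each term with its indicators. Two features make these formulations practical: they are conic quadratic, and they convexify few indicators at a time. We ask how close to the convex hull one can get while keeping either feature.

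The decomposition has since been refined in several ways. Atamt\"urk et al.\ \cite{AGH} optimize it for the point being separated. Frangioni et al.\ \cite{FGH} and Han et al.\ \cite{HGA} use general convex terms in few variables together with a convex remainder. Exact relaxations are also known. Liu et al.\ \cite{LAGK} give one for linear terms of a single sign, using a semidefinite constraint and exponentially many linear inequalities. Compact conic quadratic hulls exist for tridiagonal and certain tree-structured matrices when the continuous variables are free \cite{Choi,LFGK}. In all of these exact relaxations, the coefficients of the constraints are computed from $Q$.

In the formulations of \cite{AG}, by contrast, $Q$ only supplies the weights of a linear objective. Compact exact formulations of this kind exist for the two extreme cases of (P). Without indicators, the $2\times2$ minors of a moment matrix suffice \cite{KK}. With $y=x$, the minimum cut linear program suffices \cite{PR}. One may therefore hope for such a formulation for (P) itself, exact or at least accurate to a constant factor. Known lower bounds on conic formulations concern other sets, such as the correlation and matching polytopes \cite{BI,BFPS} or the semidefinite cone \cite{Fawzi}. To our knowledge, none of them rules this out.

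Our contributions are the following.
\begin{enumerate}
\item[(i)] Every conic quadratic relaxation of size at most $n^\kappa$, $\kappa\ge1$, whose constraints depend only on $n$ loses a factor $\Omega(32^{-\kappa}\log n)$ in the quadratic term on some instance of (P) (Theorem~\ref{thm:lower}). Arbitrary auxiliary variables are allowed. In particular, a constant factor requires size $n^{\Omega(\log\log n)}$.
\item[(ii)] For the set $S$, decompositions into convex terms with at most $k\ge2$ indicators each have an unbounded gap already for $n=k+1$ (Theorem~\ref{thm:bounded}). Here the decomposition may depend on $Q$ and on the point. For $k=2$, the gap is at least $(n-1)/9$ on the path with unit weights.
\item[(iii)] An explicit conic quadratic relaxation of size $O(n^3)$, depending only on $n$, loses a factor $O(\log n)$ on every instance of (P) (Theorem~\ref{thm:upper}). Thus the best factor for such relaxations of polynomial size is $\Theta(\log n)$.
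\end{enumerate}

\vskip 1mm
\noindent\textit{Outline.}
Section~\ref{sec:prelim} defines the formulations and the factor they lose. Section~\ref{sec:unbounded} proves the lower bound for (P), and Section~\ref{sec:bounded} treats decompositions for $S$. Section~\ref{sec:valid} gives the matching relaxation, and Section~\ref{sec:conclusions} concludes.

\vskip 1mm
\noindent\textit{Notation.}
We write $\one$ for the all-ones vector, $e_i$ for a unit vector, and $s_+=\max\{s,0\}$. The operations $u\circ v$ and $u/v$ act entrywise. For $\eta>0$ and $\alpha\in\R^N$, we call $\eta^\alpha=\prod_i\eta_i^{\alpha_i}$ a monomial. Norms are Euclidean (Frobenius for matrices), and $\log$ has base~2.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conic quadratic formulations}
Let $Y$ be a symmetric matrix variable standing for $yy'$. A \emph{conic quadratic formulation of size $r$} is the projection $\cR$ onto $(x,y,Y)$ of a system consisting of linear equations and constraints
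\begin{equation}\label{eq:system}
A_l(x,y,Y,\zeta)\succeq0,\qquad l=1,\dots,r,
\end{equation}
where $\zeta$ is a vector of auxiliary variables and each $A_l$ is an affine map into the symmetric $2\times2$ matrices. A linear inequality takes one such constraint, and a second-order cone of dimension $d$ takes at most $d$ \cite{BN}. We require that
\begin{equation}\label{eq:contain}
(x,y,yy')\in\cR\qquad\text{for all }x\in\{0,1\}^N,\ 0\le y\le x.
\end{equation}
Both relaxations of (P) and relaxations of its bounded counterpart satisfy \eqref{eq:contain}.

We say that $\cR$ has \emph{ratio} $\rho\ge1$ if, for every instance of (P),
\begin{equation}\label{eq:ratio}
a'x+b'y+\rho\langle Q,Y\rangle\ \ge\ \opt(Q,a,b)\qquad\text{for all }(x,y,Y)\in\cR.
\end{equation}
In words, multiplying the quadratic term by $\rho$ makes up for the relaxation. An exact relaxation has ratio 1. Imposing $y\le x$ can only increase the right-hand side of \eqref{eq:ratio}, so a lower bound on $\rho$ also applies to the bounded problem.

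\begin{remark}
The formulations of \cite{AG} fit this definition. They amount to $y_i^2/x_i\le Y_{ii}\le y_i$ together with, for each pair $i<j$, a convex hull constraint on $(x_i,x_j,y_i,y_j,Y_{ii}-2Y_{ij}+Y_{jj})$. By disjunctive programming, the total size is $O(n^2)$. The size remains polynomial after any fixed number of rounds of lift-and-project on the indicators.
\end{remark}

The following is the standard factorization argument for conic lifts \cite{GPT}.

\begin{proposition}\label{prop:factor}
Let $\ell$ be a linear function that is nonnegative on $\cR$. Then there are $2\times2$ matrices $B_l\succeq0$ such that $\ell=\sum_l\langle A_l,B_l\rangle$ at every feasible point $(x,y,Y,\zeta)$.
\end{proposition}
\begin{proof}
Restrict to the affine hull of the feasible set, and compress each $A_l$ to its range at a relative interior point. The resulting system has the same feasible set and is strictly feasible. The minimum of $\ell$ is $0$, since $0\in\cR$. Conic duality gives multipliers for the compressed matrices, which we extend by zeros.
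\end{proof}

\subsection{Previous results used in the proofs}
We use the following facts on semialgebraic sets \cite{vdD}. Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function on $(0,1)$ has a limit at $0$. A semialgebraic function on an open set is continuous on a dense open subset. Finally, $\ln s$ is not semialgebraic, and neither is any function of one variable with infinitely many isolated zeros.

For $f:\{0,1\}^N\to\R$ and $I\subseteq N$, let $\hat f(I)=\E\big[f(x)\prod_{i\in I}(-1)^{x_i}\big]$, where $x$ is uniform. The hypercontractive inequality \cite[Chapter 9]{OD} states that
\begin{equation}\label{eq:hyper}
\sum_{I\subseteq N}\epsilon^{|I|}\hat f(I)^2\le\big(\E|f|^{1+\epsilon}\big)^{2/(1+\epsilon)}\qquad\text{for }0\le\epsilon\le1.
\end{equation}

\section{The unbounded problem}\label{sec:unbounded}

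This section proves the main result.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For all $n\ge2$ and $\kappa\ge1$, if a conic quadratic formulation has size at most $n^\kappa$ and ratio $\rho$, then
\[
\rho\ \ge\ c\,32^{-\kappa}\log n.
\]
\end{theorem}

In Section~\ref{sec:path} we construct a valid inequality on a path that is nearly tight at logarithmically many length scales. In Sections~\ref{sec:form} and~\ref{sec:edges} we show that the formulation must certify it by squares attached to single edges, each of which helps at only a bounded number of scales. The squares must therefore adapt to $x$. In Section~\ref{sec:hide} we place the path among the $n$ variables so that they cannot adapt enough.

\subsection{A valid inequality on a path}\label{sec:path}
Let $m=2^h$ with $h\ge2$, and define the matrix $T$ of order $m-1$ by
\[
\eta'T\eta=\sum_{i=0}^{m-1}(\eta_{i+1}-\eta_i)^2,\qquad\text{where }\eta_0=\eta_m=0.
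\]
The \emph{level} $\lambda(i)$ of node $i$ is the exponent of $2$ in $i$. There are $m/2^{j+1}$ nodes of level $j$. (A similar dyadic hierarchy underlies the lower bound for online Steiner trees in \cite{IW}.) Let
\[
\bar a_i=2\cdot32^{\lambda(i)},\qquad \bar b_i=-2\cdot4^{\lambda(i)}.
\]
For $j=0,\dots,h-1$, let $z^j$ be the incidence vector of the nodes of level at most $j$, and let
\[
\varphi^j_i=2^j\sin^2\big(\pi i/2^{j+1}\big),\qquad c_j=\sum_i(Tz^j)_i(\varphi^j_i)^2.
\]
The vectors $\varphi^j$ and $z^j$ have the same support.

\begin{lemma}\label{lem:path}
The following hold.
\begin{enumerate}
\item[(a)] $\bar a'z+\bar b'\eta+\eta'T\eta\ge0$ for all binary $z$ and all $\eta\ge0$ with $\eta\circ(\one-z)=0$.
\item[(b)] $(\bar b'\varphi^j)^2/(4\bar a'z^j)\ge m/5$ for every $j$.
\item[(c)] $c_j\ge0$ for every $j$, and $\sum_jc_j\le7m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $I$ be a maximal run of consecutive ones in $z$, and let $k\in I$ have the largest level, say $j$. Then $I\subseteq(k-2^j,k+2^j)$. This interval has $2^{j-l}$ nodes of each level $l\le j$, so $\sum_{i\in I}|\bar b_i|\le4^{j+1}$. Let $E$ be the sum of the terms of $\eta'T\eta$ that involve $I$. There are at most $2^{j+1}$ such terms, and $\eta$ vanishes on both sides of $I$. By Cauchy--Schwarz, $2\max_{i\in I}\eta_i\le(2^{j+1}E)^{1/2}$. Hence
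\[
\sum_{i\in I}|\bar b_i|\eta_i\le2\cdot4^j(2^{j+1}E)^{1/2}\le E+2\cdot32^j=E+\bar a_k.
\]
Different runs involve different terms, so summing over the runs gives (a).

(b) The nodes of level $j$ alone give $|\bar b'\varphi^j|\ge m4^j$. Also $\bar a'z^j=m\sum_{l\le j}16^l\le\frac{16}{15}m16^j$. The quotient is thus at least $15m/64$.

(c) On the support of $z^j$, the entry $(Tz^j)_i$ counts the neighbors of $i$ in $\{0,\dots,m\}$ outside the support. There are $m/2^{j+1}$ runs, each with two ends. Therefore $c_j=m2^{-j}(\varphi^j_1)^2\le(\pi^4/16)\,m8^{-j}$, and these bounds sum to less than $7m$.
\end{proof}

For an edge $\{i,i+1\}$ and $w\in\R^2$, define
\[
G^j_i(w)=-(w_1+w_2)\big(w_1(\varphi^j_i)^2+w_2(\varphi^j_{i+1})^2\big).
\]
This quantity will measure how much the square $(w_1\eta_i+w_2\eta_{i+1})^2$ helps at level $j$. Its total over all levels is bounded independently of $h$.

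\begin{lemma}\label{lem:gain}
For all $i$ and $w$, we have $\sum_jG^j_i(w)_+\le66\|w\|^2$.
\end{lemma}
\begin{proof}
Let $s=w_1+w_2$ and $d=w_1-w_2$. Fix $j$, write $\varphi=\varphi^j$, and define $\xi\in[0,1]$ by $(\varphi_i^2+\varphi_{i+1}^2)/2=4^j\xi^2$. Then
\[
G^j_i(w)=-s^24^j\xi^2-sd\,(\varphi_i^2-\varphi_{i+1}^2)/2.
\]
This is nonpositive if $sd=0$, so assume $sd\ne0$. We have $|\sqrt{\varphi_i}-\sqrt{\varphi_{i+1}}|\le\frac\pi2 2^{-j/2}$. The power mean inequality then gives
\[
\frac{|\varphi_i^2-\varphi_{i+1}^2|}2
=\frac{\varphi_i+\varphi_{i+1}}2\big(\sqrt{\varphi_i}+\sqrt{\varphi_{i+1}}\big)\big|\sqrt{\varphi_i}-\sqrt{\varphi_{i+1}}\big|\le\pi2^j\xi^{3/2}.
\]
With $\theta_j=2^j|s|/(\pi|d|)$, it follows that
\[
G^j_i(w)\le\pi^2d^2\,\theta_j\xi^{3/2}\big(1-\theta_j\xi^{1/2}\big)\le\pi^2d^2\min\{\theta_j,\theta_j^{-2}\}.
\]
Since $\theta_{j+1}=2\theta_j$, the minima sum to at most $2+4/3$. Finally, $d^2\le2\|w\|^2$ and $20\pi^2/3<66$.
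\end{proof}

\subsection{The form of a certificate}\label{sec:form}
Fix a formulation $\cR$ of size $r\ge1$ and ratio $\rho$. Let $q=\lfloor n/m\rfloor\ge1$, and fix $m-1$ disjoint blocks of $q$ elements of $N$. A \emph{placement} $\sigma$ chooses an element $\sigma(i)$ from the $i$th block for each $i$. We write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(m-1)})$. For $x\in\{0,1\}^N$ and $\eta\in\R^N_{>0}$, let
\[
\Phi_\sigma(x,\eta)=\bar a'x_\sigma+\bar b'(x\circ\eta)_\sigma+\rho\,(x\circ\eta)_\sigma'\,T\,(x\circ\eta)_\sigma.
\]

The class of instances is invariant under rescaling the variables. We use this to turn arbitrary conic quadratic certificates into sums of squares of binomials. The general idea of forcing a conic lift to produce structured sums of squares comes from Scheiderer \cite{Sch} and Bodirsky et al.\ \cite{BKT}. Here we must also keep track of the number of squares and of their dependence on $x$.

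\begin{lemma}\label{lem:form}
For $k=1,\dots,4r$ there are exponents $\alpha_k,\beta_k\in\R^N$ and maps $p_k:\{0,1\}^N\to\R^2$ with $\E[p_kp_k']=I_2$ such that the following holds. For every placement $\sigma$ there are $u_k,v_k\in\R^2$ with
\begin{equation}\label{eq:form}
\Phi_\sigma(x,\eta)=\sum_{k=1}^{4r}\big(u_k'p_k(x)\,\eta^{\alpha_k}+v_k'p_k(x)\,\eta^{\beta_k}\big)^2\qquad\text{for all }x\text{ and }\eta.
\end{equation}
\end{lemma}
\begin{proof}
For a placement $\sigma$ and $\tau\in\R^N_{>0}$, define $(Q,a,b)$ by
\[
a'x+b'y+y'Qy=\bar a'x_\sigma+\bar b'(y/\tau)_\sigma+(y/\tau)_\sigma'T(y/\tau)_\sigma.
\]
For each $\epsilon>0$, the triple $(Q+\epsilon I_n,a,b)$ is an instance, and its optimal value is $0$ by Lemma~\ref{lem:path}(a). Letting $\epsilon\to0$ in \eqref{eq:ratio} shows that $a'x+b'y+\rho\langle Q,Y\rangle\ge0$ on $\cR$.

Choose the multipliers $B_l$ of Proposition~\ref{prop:factor} as semialgebraic functions of $(\sigma,\tau)$. For $\eta\in(0,1]^N$ and $y=x\circ\eta$, choose a feasible $\zeta$ above $(x,y,yy')$ as a semialgebraic function of $(x,\eta)$. Since $\langle A_l,B_l\rangle=\|A_l^{1/2}B_l^{1/2}\|^2$, we obtain
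\begin{equation}\label{eq:squares}
\Phi_\sigma(x,\eta/\tau)=\sum_{k=1}^{4r}g_k(x,\eta;\sigma,\tau)^2,
\end{equation}
where the $g_k$ are the entries of the matrices $A_l^{1/2}B_l^{1/2}$. Each $g_k$ is semialgebraic. Viewed as a matrix with rows $(x,\eta)$ and columns $(\sigma,\tau)$, it has rank at most 2.

For $i=1,\dots,n$ in turn, multiply both $\eta_i$ and $\tau_i$ by $s$, and replace each $g_k$ by its limit as $s\downarrow0$. The left-hand side of \eqref{eq:squares} does not depend on $s$. Hence $g_k$ stays bounded and the limit exists. It is defined for all $\eta_i>0$ and is invariant under a common scaling of $\eta_i$ and $\tau_i$. The limit is semialgebraic, and it preserves \eqref{eq:squares}, the vanishing of $3\times3$ minors, and the invariances obtained earlier. After $n$ steps,
\[
g_k(x,\eta;\sigma,\tau)=g_k(x,\eta/\tau;\sigma,\one)\qquad\text{for all }\eta,\tau>0.
\]

The columns of $g_k$ now span a space $V_k$ of functions of $(x,\eta)$ that has dimension at most 2 and is invariant under the substitutions $\eta\mapsto\tau\circ\eta$. These substitutions define a semialgebraic homomorphism from $\R^N_{>0}$ to $GL(V_k)$. It is continuous somewhere, hence everywhere. It therefore equals $\exp(\sum_iM_i\ln\tau_i)$ for commuting real matrices $M_i$.

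If $M_i$ had nonreal eigenvalues, the trace of $\exp(M_i\ln s)$ would have infinitely many isolated zeros. If $M_i$ had a nontrivial Jordan block, $\ln s$ would be a quotient of two entries of $\exp(M_i\ln s)$ in a Jordan basis. Both contradict semialgebraicity. Thus the $M_i$ are simultaneously diagonalizable over $\R$, and $V_k$ is spanned by two functions $f_1(x)\eta^{\alpha_k}$ and $f_2(x)\eta^{\beta_k}$, possibly zero. Let the components of $p_k$ be an orthonormal basis of a two-dimensional space containing $f_1$ and $f_2$. Setting $\tau=\one$ in \eqref{eq:squares} gives \eqref{eq:form}.
\end{proof}

\subsection{Reduction to the edges}\label{sec:edges}
We next linearize \eqref{eq:form} in the variables $\eta_i^2$ at $\eta=\one$. These are the variables in which an M-matrix quadratic has the hidden convexity exploited in \cite{KK}.

\begin{lemma}\label{lem:edges}
For every placement $\sigma$ there are disjoint sets $K_1,\dots,K_{m-2}\subseteq\{1,\dots,4r\}$ and $2\times2$ matrices $\Lambda_k$ such that
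\begin{equation}\label{eq:weight}
\sum_{k\in K_i}\|\Lambda_k\|^2\le240\rho\qquad\text{for every }i,
\end{equation}
and such that, for every $j$ and every $x$ with $x_\sigma=z^j$,
\begin{equation}\label{eq:level}
\frac m5\le\rho c_j+\sum_i\sum_{k\in K_i}G^j_i\big(\Lambda_kp_k(x)\big).
\end{equation}
\end{lemma}
\begin{proof}
Relabel $N$ so that $\sigma(i)=i$. Let $\Delta=\conv\{0,e_1,\dots,e_{m-1}\}$, and let $\Delta_i$ be its face $\conv\{e_i,e_{i+1}\}$. Let $K_i$ consist of the indices $k$ for which $\alpha_k$ and $\beta_k$ are distinct points of $\Delta_i$. These sets are disjoint and do not depend on $x$.

Fix any $x$, let $z=x_\sigma$, and write \eqref{eq:form} as $\sum_kg_k(\eta)^2$. After combining like terms, every exponent $\alpha$ that occurs in $g_k$ with a nonzero coefficient lies in $\Delta$. Otherwise, an open set of directions $\omega$ satisfies $\omega'\alpha>\max_{\gamma\in\Delta}\omega'\gamma$, and we can choose $\omega$ to take different values on different exponents of $g_k$. Along $\eta_i=\exp(s\omega_i)$ with $s\to\infty$, the term $g_k^2$ would then grow faster than $\Phi_\sigma$. In particular, only the first $m-1$ coordinates of $\eta$ matter, and we drop the others.

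Define the function
\[
U(\eta)=\rho\,(z\circ\eta)'T(z\circ\eta)-\sum_i\sum_{k\in K_i}g_k(\eta)^2.
\]
It is a linear combination of monomials $\eta^{2\gamma}$ with $\gamma\in\bigcup_i\Delta_i$, and
\begin{equation}\label{eq:rest}
U(\eta)+\bar b'(z\circ\eta)+\bar a'z=\sum_{k\notin\bigcup_iK_i}g_k(\eta)^2.
\end{equation}
We claim that all coefficients of $U$ are nonnegative. Distinct monomials are linearly independent. A negative coefficient of $\eta^{2\gamma}$, with $\gamma\in\Delta_i$, must therefore come from a cross term on the right of \eqref{eq:rest}. That term has distinct $\alpha_k,\beta_k\in\Delta$ with midpoint $\gamma$. Since $\Delta_i$ is a face of $\Delta$, this forces $k\in K_i$, a contradiction.

For $k\in K_i$, regard $g_k$ as a function of $(\eta_i,\eta_{i+1})$, and let $w_k$ be its gradient at $(1,1)$. By \eqref{eq:form}, $w_k=\Lambda_kp_k(x)$ for a matrix $\Lambda_k$ that does not depend on $x$.

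\vskip 1mm
\noindent\textbf{Proof of \eqref{eq:weight}.}
Write $g_k(s,1)=us^\alpha+vs^\beta$ with scalars $0\le\beta<\alpha\le1$. Then
\begin{gather*}
w_k=g_k(1,1)\,(\beta,1-\beta)+u(\alpha-\beta)\,(1,-1),\\
|u|(\alpha-\beta)\le|u|(3^{\alpha-\beta}-1)=|3^{-\beta}g_k(3,1)-g_k(1,1)|.
\end{gather*}
Each entry of $w_k$ is thus at most $|g_k(3,1)|+2|g_k(1,1)|$ in absolute value, so $\|w_k\|^2\le10\big(g_k(3,1)^2+g_k(1,1)^2\big)$. Since $U\ge0$, letting the other coordinates tend to zero gives $\sum_{k\in K_i}g_k^2\le2\rho(\eta_i^2+\eta_{i+1}^2)$. Hence $\sum_{k\in K_i}\|\Lambda_kp_k(x)\|^2\le240\rho$ for every $x$. Averaging over $x$ gives \eqref{eq:weight}.

\vskip 1mm
\noindent\textbf{Proof of \eqref{eq:level}.}
Let $z=z^j$. The left-hand side of \eqref{eq:rest} is nonnegative at $s\eta$ for all $s>0$. This gives the first inequality in
\[
\frac{\big(\bar b'(z\circ\eta)\big)^2}{4\bar a'z}\le U(\eta)\le\frac12\sum_i\frac{\partial U}{\partial\eta_i}(\one)\,\eta_i^2.
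\]
The second follows by applying the AM--GM inequality $\eta^{2\gamma}\le\sum_i\gamma_i\eta_i^2$ to each monomial of $U$. Now let $\eta\to\varphi^j$. The limit on the left is at least $m/5$ by Lemma~\ref{lem:path}(b). For $k\in K_i$, the entries of $w_k$ sum to $g_k(1,1)$. The limit on the right is therefore $\rho c_j+\sum_i\sum_{k\in K_i}G^j_i(w_k)$.
\end{proof}

\subsection{Choosing the placement}\label{sec:hide}
The right-hand side of \eqref{eq:level} is evaluated at a different $x$ for each level, so Lemma~\ref{lem:gain} does not apply yet. We compare all levels with the uniform distribution. The method is that of Chan et al.\ \cite{CLRS}: on a randomly planted instance, each function in a small family essentially depends on few coordinates.

\begin{lemma}\label{lem:hide}
Let $\nu\ge2$ and $D\ge1$ be integers with $(8m^2\log\nu)^D\le\sqrt q$ and $2\nu<q^{D/2}$. For any family of at most $\nu$ functions $f:\{0,1\}^N\to[0,1]$, there is a placement $\sigma$ such that
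\[
\E[f\mid x_\sigma=z]\le(2^D+3)\big(\E f+1/\nu\big)
\]
for every $f$ in the family and every $z\in\{0,1\}^{m-1}$.
\end{lemma}
\begin{proof}
Fix $f$ and let $\mu=\E f+1/\nu$. For $\epsilon=1/\log\nu$, the right-hand side of \eqref{eq:hyper} is at most $\mu^{2/(1+\epsilon)}\le\mu^2\nu^{2\epsilon}=4\mu^2$. Call $I$ \emph{heavy} if $|\hat f(I)|>\mu m^{-|I|}$. By \eqref{eq:hyper}, there are at most $H^s$ heavy sets of size $s\ge1$, where $H=4m^2\log\nu$. By assumption, $(2H)^D\le\sqrt q$.

Choose $\sigma$ uniformly at random, and identify it with its image. It contains a given set $I$ with probability at most $q^{-|I|}$. It therefore contains a heavy set of size at least $D$ with probability at most $\sum_{s\ge D}(H/q)^s\le q^{-D/2}$. The union $J$ of the smaller heavy sets has at most $\sum_{s<D}sH^s\le(2H)^D$ elements. So $|\sigma\cap J|\ge D$ with probability at most $(|J|/q)^D\le q^{-D/2}$.

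Since $2\nu q^{-D/2}<1$, some $\sigma$ avoids both events for every $f$ in the family. For each $f$, this placement contains at most $2^D$ heavy sets. Every Fourier coefficient is at most $\mu$ in absolute value, so
\[
\E[f\mid x_\sigma=z]\le\sum_{I\subseteq\sigma}|\hat f(I)|\le2^D\mu+(1+1/m)^m\mu\le(2^D+3)\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\rho\ge1$ and $c$ can be decreased, we may assume that $\kappa\le\log\log n$ and that $n$ exceeds an absolute constant. Set
\[
D=\lceil4\kappa\rceil+8,\quad C=2^D+3,\quad h=\Big\lfloor\frac{\log n}{20D}\Big\rfloor,\quad B=8rm,\quad\nu=Bm^3.
\]
For large $n$ we have $m=2^h\ge4C$, $q\ge\sqrt n$ and $\nu\le n^{\kappa+1}$. Moreover,
\[
q^{D/2}\ge n^{\kappa+2}>2\nu,\qquad(8m^2\log\nu)^D\le n^{1/10}\big(8(\kappa+1)\log n\big)^D\le n^{1/4}.
\]
Thus the hypotheses of Lemma~\ref{lem:hide} hold.

Take the maps $p_k$ of Lemma~\ref{lem:form}, which do not depend on the placement. Let $\Omega$ be the set of $x$ with $\|p_k(x)\|^2>B$ for some $k$. Since $\E\|p_k\|^2=2$, Markov's inequality gives $\Pr(\Omega)\le1/m$. Partition the plane into $m^3$ sectors of equal angle, indexed by $l$. Define $f_{kl}(x)=\|p_k(x)\|^2/B$ if $x\notin\Omega$ and $p_k(x)$ lies in sector $l$, and $f_{kl}(x)=0$ otherwise.

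Apply Lemma~\ref{lem:hide} to the functions $f_{kl}$ and the indicator of $\Omega$. Then apply Lemma~\ref{lem:edges} to the resulting placement $\sigma$. Write $\E_j$ for the expectation conditioned on $x_\sigma=z^j$. Under each of these distributions, $\Omega$ has probability at most $2C/m\le1/2$.

Fix $i$ and $k\in K_i$. Let $\Gamma_{jl}$ be the supremum of $G^j_i(\Lambda_k\omega)_+$ over unit vectors $\omega$ in sector $l$. Since $\varphi^j\le m/2$, we have $|G^j_i(w)|\le m^2\|w\|^2/2$. The map $\omega\mapsto G^j_i(\Lambda_k\omega)_+$ is therefore $m^2\|\Lambda_k\|^2$-Lipschitz on the unit circle, and it varies by at most $7\|\Lambda_k\|^2/m$ within a sector. By Lemma~\ref{lem:gain},
\[
\sum_j\Gamma_{jl}\le(66+7h/m)\|\Lambda_k\|^2\le70\|\Lambda_k\|^2\qquad\text{for every }l.
\]
Using $\sum_lB\,\E f_{kl}\le2$, we obtain
\begin{align*}
\sum_j\E_j\big[G^j_i(\Lambda_kp_k(x))\,\mathbf 1_{x\notin\Omega}\big]
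&\le\sum_{j,l}\Gamma_{jl}\,B\,\E_jf_{kl}\\
&\le C\sum_{j,l}\Gamma_{jl}\big(B\,\E f_{kl}+m^{-3}\big)\le210\,C\|\Lambda_k\|^2.
\end{align*}
Multiply \eqref{eq:level} by $\mathbf 1_{x\notin\Omega}$, apply $\E_j$, and sum over $j$. Lemma~\ref{lem:path}(c) and \eqref{eq:weight} give
\[
\frac{hm}{10}\le7\rho m+210\cdot240\,C\rho m.
\]
Hence $\rho\ge h/(10^6C)$. The theorem follows from $h\ge(\log n)/(40D)$, $D\le13\cdot2^\kappa$ and $C\le2^{10}16^\kappa$.
\end{proof}

\begin{remark}
The proof uses that a single set $\cR$ serves all placements and all diagonal scalings of $T$. Theorem~\ref{thm:lower} makes no claim about constraints tailored to $Q$ or to its support graph, or about semidefinite constraints of order greater than two. It also gives no bound on the encoding length of the scaling.
\end{remark}

\section{The bounded set $S$}\label{sec:bounded}

We now let the relaxation depend on $Q$ and place no limit on its size, but require it to come from a decomposition. For $B\succeq0$ and $J\subseteq N$, let
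\[
S(B,J)=\big\{(x,y,t):\ y'By\le t,\ 0\le y\le x\le\one,\ x_j\in\{0,1\}\text{ for }j\in J\big\},
\]
and let $\psi_{B,J}(x,y)=\inf\{t:(x,y,t)\in\conv S(B,J)\}$. Thus $\psi_Q=\psi_{Q,N}$ is the convex envelope describing $\conv(S)$. The best bound obtainable from convex terms with at most $k$ indicators each is
\[
\psi^k_Q(x,y)=\sup\Big\{\sum_s\psi_{B_s,J_s}(x,y):\ Q=\sum_sB_s,\ B_s\succeq0,\ |J_s|\le k\Big\},
\]
where the sums are finite. Each term may involve all continuous variables, and $J_s=\emptyset$ gives a convex remainder. The function $\psi^2_Q$ therefore dominates every decomposition into convex bivariate terms and a convex remainder, such as those in \cite{AGH,FGH,HGA}. For diagonally dominant $Q$, this includes the decomposition in \cite{AG}.

Let $k,L\ge2$ be integers. Define the \emph{marked} nodes $q_0=0$ and $q_j=L^{j-1}$ for $j=1,\dots,k$. In this section we index the variables by any set $N$ of integers in $[0,q_k]$ that contains the marked nodes, and we set
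\begin{equation}\label{eq:pathQ}
y'Qy=\sum_{i<i'\text{ consecutive in }N}\frac{(y_i-y_{i'})^2}{i'-i}.
\end{equation}

\begin{theorem}\label{thm:bounded}
For the matrix \eqref{eq:pathQ}, there is a point with $0\le y\le x\le\one$ such that
\[
\psi_Q(x,y)\ \ge\ \frac{2L}{3k(k+1)}\,\psi^k_Q(x,y)\ >\ 0.
\]
In particular, for every $n\ge3$:
\begin{enumerate}
\item[(a)] the quotient $\psi_Q/\psi^{n-1}_Q$ is unbounded over tridiagonal M-matrices of order $n$;
\item[(b)] for $y'Qy=\sum_{i<n}(y_i-y_{i+1})^2$, the quotient $\psi_Q/\psi^2_Q$ is at least $(n-1)/9$ at some point.
\end{enumerate}
\end{theorem}

Let $w_j=L^{-j}/4$ for $j=0,\dots,k$, and let $\delta=w_k$. The point is
\[
y=\tfrac12\one+\delta e_0,\qquad x_{q_j}=\tfrac12+w_{j+1}\ \ (j<k),\qquad x_{q_k}=\tfrac12,
\]
with $x_i=1$ at unmarked nodes. We view convex combinations as finitely supported random vectors. The upper bound forces node $0$ to be active with probability above $1/2$, hence at times when some other marked node is inactive. Each marked node rules out one cheap way of arranging this.

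\begin{lemma}\label{lem:true}
$\psi_Q(x,y)\ge4L\delta^2/k$.
\end{lemma}
\begin{proof}
Let $(\tilde x,\tilde y)$ have mean $(x,y)$, with $\tilde x$ binary and $0\le\tilde y\le\tilde x$. Let $t=\E[\tilde y'Q\tilde y]$. Let $F_j$ be the event that $\tilde x_{q_0}=\dots=\tilde x_{q_j}=1$, and let $s=\frac12-\Pr(F_k)\ge0$. The events $E_j=F_{j-1}\setminus F_j$, $j=1,\dots,k$, are disjoint and satisfy
\[
\Pr(E_j)\le x_{q_{j-1}}-\Pr(F_k)=w_j+s\le w_j(1+s/\delta).
\]
Since $\tilde y_0\le1$ and $\tilde y_0$ vanishes outside $F_0$,
\[
\sum_j\E[\tilde y_0\mathbf 1_{E_j}]\ge y_0-\Pr(F_k)=\delta+s.
\]
On $E_j$ we have $\tilde y_{q_j}=0$, so Cauchy--Schwarz along the path gives $\tilde y'Q\tilde y\ge\tilde y_0^2/q_j$. A second application of Cauchy--Schwarz gives
\[
(\delta+s)^2\le t\sum_jq_j\Pr(E_j)\le t\,\Big(1+\frac s\delta\Big)\frac k{4L}.
\]
Hence $t\ge4L\delta(\delta+s)/k$.
\end{proof}

\begin{lemma}\label{lem:relaxed}
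$\delta^2\le\psi^k_Q(x,y)\le6(k+1)\delta^2$.
\end{lemma}
\begin{proof}
The lower bound is $y'Qy=\delta^2$. For the upper bound, define $r^l_i=(1-i/L^l)_+$ for $l=0,\dots,k-1$, and $r^k=\one$. Then $e_0=r^0\le r^l\le\one$, and a direct computation gives
\[
(r^l)'Qr^l\le L^{-l},\qquad(r^l-r^0)'Q(r^l-r^0)\le1.
\]
For $l=0,\dots,k$, let
\[
\tilde y^l=\begin{cases}\one-2\delta(r^l-r^0)&\text{with probability }1/2,\\(\delta/w_l)\,r^l&\text{with probability }w_l,\\0&\text{otherwise.}\end{cases}
\]
This vector lies in $[0,1]^N$, has mean $y$, and satisfies $\E[(\tilde y^l)'Q\tilde y^l]\le2\delta^2+4\delta^2$.

Moreover, $\Pr(\tilde y^l_i>0)\le x_i$ for every $i\ne q_l$. For $i=q_j$ with $j>l$, we have $r^l_i=0$, so the probability is at most $1/2$. For $j<l$, it is at most $\frac12+w_l\le\frac12+w_{j+1}$. At unmarked nodes, $x_i=1$.

Let $J\subseteq N\setminus\{q_l\}$. Set $\tilde x_i=\mathbf 1_{\tilde y^l_i>0}$ for $i\in J$, and $\tilde x_i=\tilde y^l_i$ otherwise. Then $\E\tilde x\le x$, and raising each coordinate to 1 with a suitable probability makes the mean exactly $x$. Consequently,
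\[
\psi_{B,J}(x,y)\le\E[(\tilde y^l)'B\tilde y^l]\qquad\text{for all }B\succeq0.
\]
In any decomposition, each $J_s$ misses one of the $k+1$ marked nodes. Group the terms by a missed node $q_l$. The matrices in one group sum to a matrix $\preceq Q$, so each group contributes at most $6\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The inequality follows from Lemmas~\ref{lem:true} and~\ref{lem:relaxed}. For (a), take $k=n-1$, let $N$ consist of the marked nodes, and let $L\to\infty$. For (b), take $k=2$, $L=n-1$ and $N=\{0,\dots,L\}$.
\end{proof}

\begin{remark}
Part (a) also holds for positive definite matrices. Replacing $Q$ by $Q+\epsilon I_n$ does not decrease $\psi_Q$, and it raises the upper bound in Lemma~\ref{lem:relaxed} by at most $(k+1)n\epsilon$.
\end{remark}

\section{Valid conic quadratic inequalities for (P)}\label{sec:valid}

We return to $N=\{1,\dots,n\}$ and show that Theorem~\ref{thm:lower} is tight for polynomial size. Let $N_0=N\cup\{0\}$ and $x_0=0$. For $i\in N$ and $k\in N_0$, introduce variables $V_{ik}$ and $W_{ik}$ standing for $y_i(1-x_k)$ and $y_i^2(1-x_k)$. Impose $0\le x\le\one$, $y\ge0$ and, for all $i,j\in N$ and $k,l\in N_0$,
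\begin{gather}
V_{i0}=y_i,\qquad W_{i0}=Y_{ii},\qquad V_{ii}=W_{ii}=0,\qquad0\le W_{ik}\le Y_{ii},\label{eq:c1}\\
Y_{ij}\le\sqrt{W_{ik}W_{jk}}+\sqrt{(Y_{ii}-W_{ik})(Y_{jj}-W_{jk})},\label{eq:c2}\\
V_{il}-V_{ik}\le\sqrt{x_kW_{il}}.\label{eq:c3}
\end{gather}
At feasible points of (P), constraint \eqref{eq:c2} holds with equality, and \eqref{eq:c3} reads $y_i(x_k-x_l)\le y_ix_k(1-x_l)$. The system is therefore valid. Each square root takes one constraint of the form \eqref{eq:system}, so the size is $O(n^3)$.

\begin{theorem}\label{thm:upper}
For $n\ge2$, the formulation \eqref{eq:c1}--\eqref{eq:c3} has ratio $O(\log n)$.
\end{theorem}
\begin{proof}
Fix an instance and a feasible point of the formulation. We round the point to a random feasible solution of (P).

The vector $Q^{-1}\one$ is positive, because $Q^{-1}$ is nonnegative with positive diagonal. The system is invariant under rescaling the continuous variables. After rescaling by this vector, we may thus assume that $Q$ has nonnegative row sums. Then
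\[
\langle Q,Y\rangle=\sum_{0\le i<j\le n}c_{ij}t_{ij},
\]
where $c_{0j}=(Q\one)_j$ and $t_{0j}=Y_{jj}$, and where $c_{ij}=-Q_{ij}$ and $t_{ij}=Y_{ii}-2Y_{ij}+Y_{jj}$ for $i\ge1$. All $c_{ij}$ are nonnegative.

Set $W_{0k}=0$, and define the pseudometric $d(i,j)=\max_k|\sqrt{W_{ik}}-\sqrt{W_{jk}}|$ on $N_0$. By \eqref{eq:c1} and \eqref{eq:c2},
\[
d(i,j)^2\le t_{ij},\qquad\sqrt{W_{ik}}\le d(i,k).
\]
For integers $l\ge0$, let $D_l(i)$ be the distance from $i$ to $\{k\in N_0:x_k\le16^{-l}\}$. Then $D_0=0$ and $D_l(0)=0$, and the sequence $D_l$ is nondecreasing and eventually constant.

For $i\in N$, let $k_l$ attain $D_l(i)$, with $k_0=i$. For large $l$ we have $x_{k_l}=0$, so $y_i=V_{i0}\le V_{ik_l}$ by \eqref{eq:c3}. Summing \eqref{eq:c3} along $k_0,k_1,\dots$ gives
\begin{equation}\label{eq:mass}
y_i\le4\sum_{l\ge1}4^{-l}D_l(i).
\end{equation}

We now suppress differences that are small relative to the distances involved, a standard device in metric embeddings (see, e.g., \cite{Mat}). Let $0=s_0<s_1<\cdots$ be the distinct values of $D_l$. Discard each gap $s_p-s_{p-1}$ that is at most $s_p/(4n)$. Let $\tilde D_l(i)$ be the sum of the remaining gaps with $s_p\le D_l(i)$. There are at most $n$ gaps, so $\frac34D_l\le\tilde D_l\le D_l$. The function $\tilde D_l$ is 1-Lipschitz for $d$. In addition,
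\begin{equation}\label{eq:flat}
\tilde D_l(i)\ne\tilde D_l(j)\quad\Longrightarrow\quad D_l(i)\le5n\,d(i,j).
\end{equation}
Indeed, a remaining gap between $D_l(i)$ and $D_l(j)$ has $s_p<4n\,d(i,j)$, and $D_l(i)\le s_p+d(i,j)$.

Let $\gamma_l=(\tilde D_{l+1}-2\tilde D_l)_+$. This function is 3-Lipschitz and vanishes at node $0$. It is identically zero for large $l$. By \eqref{eq:mass},
\begin{equation}\label{eq:mass2}
\sum_{l\ge0}4^{-l}\gamma_l(i)\ge2\sum_{l\ge1}4^{-l}\tilde D_l(i)\ge\tfrac38\,y_i.
\end{equation}

Fix $i$ and $j$, let $\delta=d(i,j)$, and consider the indices $l$ with $\gamma_l(i)>\gamma_l(j)$. For each of them,
\[
\gamma_l(i)-\gamma_l(j)\le\min\{3\delta,D_{l+1}(i)\},\qquad D_{l+1}(i)>\tfrac32D_l(i),\qquad D_l(i)\le5n\delta.
\]
The last inequality is \eqref{eq:flat} applied to $l$ or to $l+1$. Along these indices, the values $D_{l+1}(i)$ grow by a factor of at least $3/2$, and all but the last are at most $5n\delta$. Hence $O(\log n)$ of them exceed $3\delta$, and the squares of the others sum to $O(\delta^2)$. The same argument applies with $i$ and $j$ exchanged, so
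\begin{equation}\label{eq:energy}
\sum_l\big(\gamma_l(i)-\gamma_l(j)\big)^2\le O(\log n)\,t_{ij}.
\end{equation}

For each $l\ge0$, let $\tilde y=\frac{256}3\,4^l\gamma_l$ with probability $16^{-l}/32$. Let $\tilde y=0$ with the remaining probability, and let $\tilde x$ indicate the support of $\tilde y$. By \eqref{eq:mass2}, $\E\tilde y\ge y$. If $l$ is the first index with $\gamma_l(i)>0$, then $D_{l+1}(i)>0$, and so
\[
x_i>16^{-l-1}\ge16^{-l}/30\ge\E\tilde x_i.
\]
Thus $\E\tilde x\le x$. By \eqref{eq:energy}, $\E[\tilde y'Q\tilde y]\le O(\log n)\langle Q,Y\rangle$. Since $a\ge0$ and $b\le0$,
\[
\opt(Q,a,b)\le\E[a'\tilde x+b'\tilde y+\tilde y'Q\tilde y]\le a'x+b'y+O(\log n)\langle Q,Y\rangle.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Problem (P) with a positive definite M-matrix and a nonpositive linear term is solvable in polynomial time, and its continuous and binary special cases have compact exact formulations. Nevertheless, the best ratio of a polynomial-size conic quadratic formulation that is independent of the objective is $\Theta(\log n)$. With upper bounds on the continuous variables, convex decompositions give no guarantee depending only on $n$ unless some term keeps all indicators.

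Improvements must therefore come from outside these two classes. Theorem~\ref{thm:lower} does not restrict constraints computed from $Q$ or larger semidefinite constraints, both of which are used in \cite{LAGK}. Theorem~\ref{thm:bounded} does not restrict nonconvex terms, such as those handled by the lifted hull of \cite{AB}, or products $x_ky_i$ shared among the terms.

\end{document}
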